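\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Price of Partition Insensitivity: Round Lower Bounds for Distributed Penalized Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distributed algorithm is partition-insensitive if its iterates depend only on the pooled data. Wu and Liang designed such an algorithm for penalized logistic regression with manual labels and left a linear convergence rate for future work. This paper bounds the speed of every deterministic partition-insensitive algorithm, with no restriction on local computation or on the form of the messages. Let the features lie in $[-1,1]$, let $R$ bound the $\ell_1$ norm of the solution, and let $\eps$ be the accuracy in objective value. For a suitable inverse-polynomial $\eps$ and messages of $\mathrm{poly}(R)/\eps^2$ bits, $R^{2/3-o(1)}$ rounds of communication are necessary. This exponent is optimal. With the same message length, a deterministic algorithm that may depend on the partition needs one round. Longer messages do not close the gap: for every message length polynomial in $R$ and $1/\eps$, at least $R^{2/5-o(1)}$ rounds remain necessary. The lower bounds hold for two machines and for data sets of polynomial size.
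\end{abstract}

\begin{keyword}
Distributed computing \sep Logistic regression \sep Lower bounds \sep Partition insensitivity \sep Round complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}
Penalized logistic regression (PLR) is often fitted to data held on several machines. For most distributed solvers, moving observations between machines changes the iterates, and with them the fit reported after finitely many steps. Wu, Jiang and Zhang \cite{WJZ} gave a linearized alternating direction method of multipliers (ADMM) without this defect and called it \emph{partition-insensitive}.

Recently, Wu and Liang \cite{WL} developed a partition-insensitive ADMM for PLR with the adaptive LASSO penalty \cite{Zou} and the expert vote counts of \cite{AM}. Their Theorem 3 states an $O(1/K)$ bound on the squared step length after $K$ iterations. Their Theorem 4 shows that, for a common linearization parameter, the iterates are the same for all partitions. They leave a linear rate open, and they count lower communication overhead among the benefits of insensitivity. This raises two questions. How fast can a partition-insensitive algorithm be? And does the property cost anything?

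This paper makes two contributions.
\begin{enumerate}
\item We prove \textbf{lower bounds for all deterministic partition-insensitive algorithms} (Theorem \ref{th1}). Let $R$ bound the $\ell_1$ norm of the solution, and let the accuracy $\eps$ be a suitable negative power of $R$.
\begin{itemize}
\item With messages of $\mathrm{poly}(R)/\eps^2$ bits, $R^{2/3-o(1)}$ rounds are necessary.
\item With messages of any fixed polynomial length in $R$ and $1/\eps$, $R^{2/5-o(1)}$ rounds are necessary.
\end{itemize}
\item We show that \textbf{the first bound is tight and is caused by insensitivity}. A partition-insensitive algorithm attains $R^{2/3}$ rounds up to logarithms (Theorem \ref{th2}), whereas one round suffices if the result may depend on the partition (Theorem \ref{th3}). Both algorithms adapt known methods, and the lower bounds are the main new results.
\end{enumerate}

Section \ref{sec2} fixes the model and reviews earlier work. Section \ref{sec3} states the lower bounds and explains their construction. Section \ref{sec4} gives the two algorithms, and Section \ref{sec5} discusses what remains open. The proofs are in the appendices.

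\section{Preliminaries and Literature Review}\label{sec2}
\subsection{Penalized Logistic Regression with Manual Labels}
A \emph{row} is a pair $(\bm x,S)$, where $\bm x\in[-1,1]^d$ and $S\in\{0,\dots,m\}$ counts the positive votes of $m$ experts. A \emph{data set} $\D$ is a multiset of $n$ rows. After division by $nm$ and a rescaling of $\lambda$, the objective of \cite{WL} is
\begin{equation}\label{obj}
F(\bm\beta)=f(\bm\beta)+\lambda\|\bm w\odot\bm\beta\|_1,\qquad
f(\bm\beta)=\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{\bm\beta^\top\bm x_i}\big)-\frac{S_i}{m}\bm\beta^\top\bm x_i\Big].
\end{equation}
Put $\ell(t)=\log(1+e^{-t})$. A row with $S=m$ has loss $\ell(\bm\beta^\top\bm x)$, and a row with $S=0$ has loss $\ell(-\bm\beta^\top\bm x)$.

The parameters $n,d,m,\lambda,\bm w$, together with $R\ge2$ and $\eps\in(0,1/2)$, are known to all machines. An algorithm is \emph{$(R,\eps)$-accurate} if its output satisfies $F(\bm\beta)\le\min F+\eps$ whenever $F$ has a minimizer $\bm\beta^*$ with $\|\bm\beta^*\|_1\le R$.

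\subsection{Partition-Insensitive Algorithms}
The rows are divided among $G$ local machines. In round $t=1,\dots,K$, each local machine sends $B$ bits to a central machine. The message is an arbitrary function of the local multiset of rows and the earlier broadcasts. The central machine then broadcasts $b_t$, an arbitrary function of all messages received so far. Broadcasts may have any length, and $b_K$ is the output. All functions are deterministic.

The algorithm is \emph{partition-insensitive} if, for every data set, the sequence $b_1,\dots,b_K$ is the same for all divisions of its rows among the machines.

Algorithm 2 of \cite{WL} broadcasts the iterates $\bm\beta^k$, so this is the property in Theorem 4 of that paper. Its messages are sums of $d$-dimensional vectors, one for each row. If its linearization parameter is fixed in advance and each summand is rounded to a fixed grid, it belongs to our class.

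\subsection{Earlier Work}
Arjevani and Shamir \cite{AS} proved multi-round lower bounds for distributed convex optimization under a span assumption on the local computations. Carmon et al.\ \cite{Ball} obtained the exponent $2/3$ for logistic regression by repeated minimization over small balls, and proved it optimal for general convex functions accessed through a ball oracle. Neither lower bound covers machines that send arbitrary functions of their rows.

Dagan and Feldman \cite{DF} used moment matching on the Boolean cube to prove exponential lower bounds for linear models under \emph{one} round of statistical queries. They left several rounds open. Our way of hiding a biased product distribution follows their idea.

The link between order invariance and linear structure comes from the streaming literature \cite{Gan,LNW}. Those reductions use very long inputs, and Kallaugher and Price \cite{KP} showed that the equivalence with linear sketches can fail for short ones. Feldman et al.\ \cite{MUD} compared streaming with symmetric distributed computation. Our reduction handles many rounds and polynomially many rows. Its counting step resembles a lemma of \cite{DTT} on order-invariant sketches. We know of no earlier lower bound for partition-insensitive optimization algorithms as a class.

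\section{Lower Bounds for Partition-Insensitive Algorithms}\label{sec3}
\subsection{The Main Result}
\begin{thm}[Round Lower Bound]\label{th1}
Fix $A\ge1$, $\gamma\ge2$ and
\[
0<\zeta<\max\Big\{\frac{2}{\gamma+1},\ \frac25\Big\}.
\]
There is a constant $C>0$ such that the following holds for all sufficiently large $R$. Let
\[
\eps=R^{-C},\quad d=\lfloor R^2\rfloor,\quad n\ge R^{10(A+5+\gamma C)},\quad \lambda=\eps/R,\quad \bm w=\bm1,\quad m\ge1,\quad G=2.
\]
Then every $(R,\eps)$-accurate partition-insensitive algorithm with $B\le R^A\eps^{-\gamma}$ uses more than $R^\zeta$ rounds.
\end{thm}

Two cases deserve comment.
\begin{enumerate}
\item \textbf{Messages of up to $\mathrm{poly}(R)/\eps^2$ bits.} For $\gamma=2$, every $\zeta<2/3$ is allowed. This budget covers gradients, Hessians and derivatives of any fixed order. For polynomial $n$ we have $\log(ndR/\eps)=O(\log R)$. Hence no such algorithm has a linear rate giving $R^\zeta\,\mathrm{polylog}(ndR/\eps)$ rounds with $\zeta<2/3$. This limits any partition-insensitive acceleration of the ADMM in \cite{WL}.
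\item \textbf{Longer messages.} The exponent $2/5$ does not depend on $A$ or $\gamma$. Raising the degree of the polynomial message length therefore cannot drive the exponent to zero.
\end{enumerate}

\subsection{Construction of the Hard Data Sets}
The proof rests on one observation. If two small groups of rows produce the same messages, an insensitive algorithm cannot notice when one replaces the other, because the group could have been stored alone on a machine. The replacement can be repeated many times, which moves a noticeable share of the data.

We use such replacements to plant a chain of approximate constraints, in the spirit of the worst-case function of Nesterov \cite{Nes}. Link $t$ of the chain joins two secret keys $v_t$ and $v_{t+1}$. It is planted only after round $t$ has been answered, so the algorithm never learns the last key.

Given $A,\gamma,\zeta$ and $C$, put
\begin{equation}\label{par}
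K=\lfloor R^\zeta\rfloor,\quad \eps=R^{-C},\quad \delta=100\eps,\quad r=\lceil R^{A+5}\eps^{-\gamma}\rceil,\quad \kappa=\frac1{6r^2},\quad L=\lceil\log^2R\rceil .
\end{equation}
A \emph{link} consists of a finite set $\mathcal V$ of keys, a finite probability space $(\Omega,\mu)$, probability measures $\nu_{v,v'}$ on $\Omega$ for $v,v'\in\mathcal V$, maps $\bm x^-,\bm x^+:\Omega\to[-1,1]^q$, and vectors $\bm y_v,\bm u_v\in\mathbb R^q$. We write $\mu(g)$ for the mean of $g$ under $\mu$. The following four conditions are required, where $\E$ and $\Pr$ refer to independent uniform keys $v,v'$.
\begin{itemize}
\item (A1) \textbf{Means.} We have $\E\nu_{v,v'}=\mu$ and $\E\bm y_v=\bm0$. For all keys, $\nu_{v,v'}(\bm x^-)=\bm y_v$, $\nu_{v,v'}(\bm x^+)=\bm y_{v'}$ and $\bm u_v^\top\bm y_v=1$.
\item (A2) \textbf{Size.} We have $2Kq+1\le R^2$, and $K^{3/2}\sqrt q\,\|\bm u_v\|_2\le R/\log^3R$ for all $v$.
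\item (A3) \textbf{Few harmful points.} Call $z$ \emph{harmful} for $(v,v')$ if $\bm u_{v'}^\top\bm x^+(z)-\bm u_v^\top\bm x^-(z)<-1/(8K)$. This event has probability at most $\eps/R^4$, both for each fixed $z$ and for $z$ drawn from $\nu_{v,v'}$.
\item (A4) \textbf{Hiding.} For each $\bm c:\Omega\to[-1,1]^r$, with probability at least $1-R^{-3}$ there is $\psi:\Omega\to[-1,1]$ such that
\[
\|\delta\,\nu_{v,v'}(\bm c)-\mu(\psi\bm c)\|_\infty\le\kappa .
\]
\end{itemize}
Condition (A4) says that, as far as $r$ given statistics can tell, a bounded reweighting of $\mu$ cancels a mass $\delta$ of $\nu_{v,v'}$.

Theorem \ref{th1} follows from the next three propositions, which are proved in \ref{appA}, \ref{appB} and \ref{appC}.

\begin{prop}[Reduction]\label{p1}
Let $0<\zeta<2/3$ and $C>0$. If a link exists for all sufficiently large $R$, then the conclusion of Theorem \ref{th1} holds with this $C$.
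\end{prop}

\begin{prop}[Links from Biased Coins]\label{p2}
If $0<\zeta<2/(\gamma+1)$, then for some $C$ a link exists for all sufficiently large $R$.
\end{prop}

\begin{prop}[Links from Polynomials]\label{p3}
If $0<\zeta<2/5$, then for some $C$ a link exists for all sufficiently large $R$.
\end{prop}

\section{Parallel Algorithms with and without Partition Insensitivity}\label{sec4}
The next theorem matches the exponent $2/3$. Its method is the ball acceleration of \cite{Ball}, which was extended to $\ell_1$ geometry in \cite{Game}. \ref{appD} gives a direct proof that includes the penalty and uses finite messages.

\begin{thm}[Matching Insensitive Algorithm]\label{th2}
For all values of the parameters and every $G$, there is an $(R,\eps)$-accurate partition-insensitive algorithm with
\[
K=O\big((R^2\log 2d)^{1/3}\log^2(dR/\eps)\big),\qquad B=O\big(d^2\log(ndR/\eps)\big).
\]
\end{thm}

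Without insensitivity, the standard subsampling argument in \ref{appE} applies.

\begin{thm}[One Round without Insensitivity]\label{th3}
For all values of the parameters and every $G$, there is a deterministic algorithm that is $(R,\eps)$-accurate for every partition and has
\[
K=1,\qquad B=O\big(dR^2\eps^{-2}\log(2d)\log(R/\eps)+\log n\big).
\]
\end{thm}

Taking $A=5$ and $\gamma=2$ in Theorem \ref{th1} gives the separation.

\begin{cor}[Price of Partition Insensitivity]
For every $\zeta\in(0,2/3)$, there are choices of $n$, $d$ and $1/\eps$, polynomial in $R$, with the following property for large $R$. With $\lambda=\eps/R$, $\bm w=\bm1$, two machines and $B=\lfloor R^5/\eps^2\rfloor$, a deterministic algorithm solves PLR in one round. The best partition-insensitive algorithm needs more than $R^\zeta$ and at most $O(R^{2/3}\log^3R)$ rounds.
\end{cor}

\begin{rem}
The definition requires determinism for a reason. With a shared random seed, a sample of the pooled rows can be drawn by linear sketches \cite{JST}, and such sketches are partition-insensitive for each value of the seed. Our hard data set is built against one fixed algorithm.
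\end{rem}

\section{Conclusion and Future Work}\label{sec5}
Exact invariance of the iterates can raise the worst-case number of rounds for PLR from one to $R^{2/3\pm o(1)}$. No polynomial message length brings that number below $R^{2/5-o(1)}$.

These results concern objective values at high accuracy, on worst-case data with repeated rows. They do not predict slow convergence on typical data, and they do not cover algorithms that use global row identifiers. Three questions remain open. The first is the exact exponent for $\gamma>2$, which we place between $\max\{2/(\gamma+1),2/5\}$ and $2/3$. The second is the round complexity at constant accuracy. The third is whether the bounds persist when only the final output must be independent of the partition.

\appendix
\section{Proof of Proposition \ref{p1}}\label{appA}
Throughout, $R$ is sufficiently large. Fix a partition-insensitive algorithm for two machines. By padding, we may assume that it has exactly $K$ rounds and that $B=\lfloor R^A\eps^{-\gamma}\rfloor$. We construct a data set on which it fails.

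\subsection{Invisible Replacements}
A \emph{history for round $t$} is a sequence $H=(b_1,\dots,b_{t-1})$ that occurs on some data set. The messages determine the broadcasts, so there are at most $2^{2KB}<2^r$ histories over all rounds. For a multiset $\mathcal A$ of rows, its \emph{$H$-signature} consists of $|\mathcal A|$ and the first $t$ messages that machine 1 would send if it held $\mathcal A$ and heard $H$.

\begin{lem}\label{swap}
Let $H$ be the history of $\D$ for round $t$. Let $\mathcal A\subseteq\D$, and let $\mathcal A'$ have the same $H$-signature as $\mathcal A$. Then $\D$ and $\D-\mathcal A+\mathcal A'$ produce the same first $t$ broadcasts.
\end{lem}
\begin{proof}
Give $\D-\mathcal A$ to machine 2, and give either $\mathcal A$ or $\mathcal A'$ to machine 1. By induction on the round, the two runs have the same messages and broadcasts through round $t$. By insensitivity, other partitions produce these broadcasts too.
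\end{proof}

Let $T\in[K+1,2K]$ be a power of two, and let $\bm h_1,\dots,\bm h_{K+1}\in\{\pm1\}^T$ be orthogonal. For $t\le K$, the \emph{$t$-row} of $z\in\Omega$ has $S=m$ and feature vector
\[
\bm x_t(z)=\Big(1,\ \tfrac12\big[\bm h_{t+1}\otimes\bm x^+(z)-\bm h_t\otimes\bm x^-(z)\big]\Big)\in[-1,1]^{1+Tq}.
\]
By (A2), it can be padded with zeros to length $d$. These rows do not depend on any key. When $H$ is a history for round $t$, the $H$-signature of a list of points means that of their $t$-rows.

A \emph{batch} is a list $(z_1,\dots,z_r)\in\Omega^r$. Given $H$ and a batch, call $z\in\Omega$ \emph{exchangeable} if there are $I,I'\subseteq[r]$ such that $(z_i)_{i\in I}$ has the same $H$-signature as $(z_i)_{i\in I'}$ together with $z$.

\begin{lem}\label{res}
There are $r$ batches such that, for every history $H$, at least one of them leaves a set of non-exchangeable points of $\mu$-measure at most $R^{-4}$.
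\end{lem}
\begin{proof}
Fix $H$ and points $z_1,\dots,z_{r+1}$. Call $i$ \emph{stuck} if $z_i$ is not exchangeable with respect to the other $r$ points. Distinct sets of stuck indices have distinct signatures. Indeed, if $I$ and $I'$ had the same signature and $i\in I'\setminus I$, then $I$ and $I'\setminus\{i\}$ would show that $i$ is not stuck. The number $s$ of stuck indices therefore satisfies $2^s\le(s+1)2^{KB}$, which gives $s\le2KB$.

Now draw the points independently from $\mu$. By symmetry, the non-exchangeable set of a random batch has expected measure at most $2KB/(r+1)\le R^{-4}/2$. So a random batch is suitable for $H$ with probability at least $1/2$. All of $r$ independent batches fail with probability at most $2^{-r}$, and there are fewer than $2^r$ histories.
\end{proof}

Fix these batches, and call their $r^2$ entries the \emph{reservoir}. For each $H$, choose a suitable batch. For each exchangeable $z$, choose $I,I'$ as above and set $\bm c_H(z)=\bm1_I-\bm1_{I'}\in\{0,\pm1\}^r$. For all other $z$, set $\bm c_H(z)=\bm0$.

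We keep a separate count of copies for each list entry, even when two entries give the same row. Suppose that every entry of the chosen batch has at least one $t$-row present. By Lemma \ref{swap}, for exchangeable $z$ we may insert one $t$-row of $z$ and lower the counts of the batch by $\bm c_H(z)$. We may also delete an existing $t$-row of $z$ and raise the counts by $\bm c_H(z)$. Each such \emph{move} preserves $n$ and the first $t$ broadcasts.

\subsection{Planting the Chain}
Put $N=r^6$ and $M=\lfloor n/(8NK)\rfloor$. Since $n\ge r^9$, we have
\begin{equation}\label{Mb}
M\ge12r^2,\qquad MNK\ge n/16,\qquad \lfloor\delta M\rfloor\ge\delta M/2 .
\end{equation}
Draw independent uniform keys $v_1,\dots,v_{K+1}$. Independently of them, draw a \emph{background list} of $N$ independent points from $\mu$. Given all these, draw independent \emph{planted lists} $Z_1,\dots,Z_K$, where $Z_t$ consists of $N$ independent points from $\nu_t=\nu_{v_t,v_{t+1}}$.

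Let $\bm e_0=(1,\bm0)$ and $\bm Y_t=(0,\frac12\bm h_t\otimes\bm y_{v_t})$. By (A1),
\begin{equation}\label{tele}
\nu_t(\bm x_t)=\bm e_0+\bm Y_{t+1}-\bm Y_t .
\end{equation}
The initial data set $\D_1$ has three kinds of rows.
\begin{itemize}
\item \emph{Anchor rows.} Each of $\bm a_0=\bm e_0/L$ and $\bm a_1=\bm Y_1/(4KL)$ appears $2MNK$ times with $S=m$ and $MNK$ times with $S=0$.
\item \emph{Chain rows.} For each $t\le K$, there are $\lfloor MN/r^2\rfloor$ copies of the $t$-row of each reservoir entry, and $M$ copies of the $t$-row of each background entry.
\item \emph{Zero rows.} Rows with $\bm x=\bm0$ bring the total, so far at most $8MNK$, up to $n$.
\end{itemize}

For $t=1,\dots,K$, let $H_t$ be the history of $\D_t$ for round $t$, and write $\bm c=\bm c_{H_t}$. We say that \emph{step $t$ succeeds} if the following four statements hold, with distances measured in $\|\cdot\|_\infty$.
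\begin{enumerate}
\item[(a)] A function $\psi$ as in (A4) exists for $\bm c$ and $(v_t,v_{t+1})$. One choice is fixed in advance for each history and pair of keys that admits one.
\item[(b)] The average of $\psi\bm c$ over the background list is within $\kappa$ of $\mu(\psi\bm c)$.
\item[(c)] The averages of $\bm c$ and $\bm x_t$ over $Z_t$ are within $\kappa$ of $\nu_t(\bm c)$ and $\nu_t(\bm x_t)$.
\item[(d)] At most $N/(8R)$ entries of $Z_t$ are non-exchangeable.
\end{enumerate}
If the step fails, put $\D_{t+1}=\D_t$.

If it succeeds, assign an integer $k_j$ to each of the $2N$ entries $z_j$ of the background list and $Z_t$. A non-exchangeable entry gets $k_j=0$. An exchangeable entry of $Z_t$ gets $k_j=\lfloor\delta M\rfloor$. An exchangeable background entry gets $-M\psi(z_j)$, rounded toward zero. By (a), (b) and (c),
\[
\Big\|\sum_jk_j\bm c(z_j)\Big\|_\infty\le3\kappa MN+2N .
\]
We make $|k_j|$ moves for entry $j$, inserting if $k_j>0$ and deleting if $k_j<0$. The $l$th of these moves is scheduled at time $l/|k_j|$, with ties broken arbitrarily.

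At any time $s\in[0,1]$, the signed number of completed moves for entry $j$ is within $1$ of $sk_j$. Hence no reservoir count ever differs from its initial value by more than
\[
3\kappa MN+4N=\frac{MN}{2r^2}+4N .
\]
By \eqref{Mb}, these counts stay in $[1,2MN/r^2]$. Background counts stay in $[0,2M]$. Earlier steps have not touched the counts of $t$-rows, so every move is allowed. Let $\D_{t+1}$ be the result.

Whether or not the step succeeds, $\D_{t+1}$ and $\D_t$ have the same first $t$ broadcasts.

\subsection{Probability of Success}
The data set $\D_t$ is a function of the background list, $v_1,\dots,v_t$ and $Z_1,\dots,Z_{t-1}$. The history $H_1$ is empty, and for $t\ge2$ the history $H_t$ is already determined by $\D_{t-1}$. Thus $H_t$ is independent of $(v_t,v_{t+1},Z_t)$.

It follows that (a) fails with probability at most $R^{-3}$. Given $H_t$, each entry of $Z_t$ has law $\mu$ by (A1). Lemma \ref{res} and Markov's inequality then bound the failure probability of (d) by $8R^{-3}$.

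By Hoeffding's inequality, an average of $N$ independent variables in $[-1,1]$ deviates from its mean by more than $\kappa$ with probability at most $2e^{-r^2/72}$. For (c), we take a union bound over at most $r+d$ coordinates. For (b), we condition on the keys and take a union bound over $r$ coordinates and all histories, of which there are fewer than $2^r$. Altogether, some step fails with probability at most $10KR^{-3}$.

Call a $t$-row harmful if its point is harmful for $(v_t,v_{t+1})$. By (A3) and the bounds on the counts, the expected number of harmful rows in $\D_{K+1}$ is at most $5MNK\eps/R^4\le n\eps/R^4$. So their number exceeds $n\eps/(4R)$ with probability at most $4R^{-3}$.

Let $\bm\beta$ be the output on $\D_{K+1}$. It equals the output on $\D_K$, so it is independent of $v_{K+1}$. Given $\bm\beta$ with $\|\bm\beta\|_1\le2R$, the variable $\bm\beta^\top\bm Y_{K+1}$ has mean zero and is at least $-R$. It is therefore at most $1$ with probability at least $1/(R+1)$.

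Since $(10K+4)R^{-3}<1/(R+1)$, we can fix an outcome in which every step succeeds, at most $n\eps/(4R)$ rows are harmful, and
\begin{equation}\label{last}
\|\bm\beta\|_1>2R\quad\text{or}\quad\bm\beta^\top\bm Y_{K+1}\le1 .
\end{equation}

\subsection{The Output Is Not Accurate}
Put $\phi(s)=2\ell(s)+\ell(-s)-\log(27/4)$. This function is convex, has its minimum $0$ at $s=\log2$, and exceeds $1/100$ at $s=1/2$ and at $s=1$. On $\D_{K+1}$, there is a constant $F_0$ such that
\begin{equation}\label{dec}
F(\bm\theta)-F_0=\frac{MNK}{n}\big[\phi(\bm\theta^\top\bm a_0)+\phi(\bm\theta^\top\bm a_1)\big]+\frac1n\sum_{\text{chain rows}}\ell(\bm\theta^\top\bm x)+\frac{\eps}{R}\|\bm\theta\|_1 .
\end{equation}
Here the chain rows include those inserted by moves. Every term on the right is nonnegative.

Consider the vector
\[
\bm\beta^\circ=L\log2\cdot\Big(1,\ \frac{8K}{T}\sum_{t=1}^{K+1}\bm h_t\otimes\bm u_{v_t}\Big).
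\]
The Cauchy--Schwarz inequality, orthogonality and (A2) give
\[
\|\bm\beta^\circ\|_1\le L+8KL\sqrt{(K+1)q}\,\max_v\|\bm u_v\|_2\le R/2 .
\]
Both anchors have inner product $\log2$ with $\bm\beta^\circ$. Moreover,
\[
\bm\beta^{\circ\top}\bm x_t(z)=L\log2\cdot\Big(1+4K\big[\bm u_{v_{t+1}}^\top\bm x^+(z)-\bm u_{v_t}^\top\bm x^-(z)\big]\Big).
\]
A chain row that is not harmful thus has loss at most $2^{-L/2}$, and a harmful row has loss at most $R$. Therefore
\[
F(\bm\beta^\circ)-F_0\le2^{-L/2}+\eps/4+\eps/2\le\eps .
\]
A minimizer of $F$ exists by coercivity, and \eqref{dec} shows that every minimizer has $\ell_1$ norm at most $R$.

Suppose that the algorithm is $(R,\eps)$-accurate. Then $F(\bm\beta)-F_0\le2\eps$. By \eqref{dec} and \eqref{Mb}, we get $\|\bm\beta\|_1\le2R$, and both values of $\phi$ are at most $32\eps<1/100$. Together with \eqref{last}, this gives
\[
\bm\beta^\top\bm e_0\le L,\qquad\bm\beta^\top\bm Y_1\ge2KL,\qquad\bm\beta^\top\bm Y_{K+1}\le1 .
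\]
Let $\bar{\bm x}_t$ be $1/N$ times the sum of $\bm x_t$ over the exchangeable entries of $Z_t$. By (c) and (d), $\|\bar{\bm x}_t-\nu_t(\bm x_t)\|_\infty\le1/(4R)$. Summing \eqref{tele} over $t$ yields
\[
\sum_{t=1}^K\bm\beta^\top\bar{\bm x}_t\le KL+1-2KL+K/2\le-K .
\]
Since $\ell(s)\ge-s$, the rows inserted from the planted lists contribute at least
\[
\frac{\lfloor\delta M\rfloor NK}{n}\ge\frac{\delta}{32}>2\eps
\]
to \eqref{dec} at $\bm\beta$. This contradiction proves Proposition \ref{p1}. \qed

\section{Proof of Proposition \ref{p2}}\label{appB}
Since $\zeta<2/(\gamma+1)$, we can choose $\alpha$ with
\begin{equation}\label{al}
0\le(\gamma-2)\zeta/2<\alpha<1-3\zeta/2 .
\end{equation}
Put $a=R^{-\alpha}$ and $q=\lceil256K^2L/a^2\rceil$. Let $\mathcal V=\{\pm1\}^q$, and let $\mu$ be uniform on $\Omega=\{\pm1\}^{2q}$. Let $\bm x^-(z)$ and $\bm x^+(z)$ be the first and second halves of $z$. Let $\nu_{v,v'}$ be the product measure with mean $a(v,v')$, and set $\bm y_v=av$ and $\bm u_v=v/(aq)$.

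Condition (A1) is immediate. Condition (A2) follows from \eqref{al}, because $\sqrt q\|\bm u_v\|_2=R^\alpha$ and $Kq=R^{3\zeta+2\alpha+o(1)}$.

In both cases of (A3), the quantity $v'^\top\bm x^+(z)-v^\top\bm x^-(z)$ is a sum of $2q$ independent variables in $[-1,1]$, and its mean is zero. By Hoeffding's inequality, it falls below $-aq/(8K)$ with probability at most
\[
\exp\big(-a^2q/(256K^2)\big)\le e^{-L}\le\eps/R^4 .
\]

For (A4), let $T_\rho$ be the operator on $L^2(\mu)$ that multiplies the Fourier coefficient $\hat g(I)$ by $\rho^{|I|}$. Then $\nu_{v,v'}(g)=T_ag(v,v')$. We use the hypercontractive inequality \cite[Chapter 9]{OD}:
\[
\|T_\rho g\|_2\le\|g\|_{1+\rho^2}\qquad(0\le\rho\le1).
\]
Take $\rho^2=1/\log(1/\kappa)$ and $\sigma=a/\rho$. For large $R$, we have $\sigma\le1$.

Fix $\bm c$. The set $\{\mu(\psi\bm c)+\bm s:\ |\psi|\le1,\ \|\bm s\|_\infty\le\kappa\}$ is compact and convex. Its support function is the norm
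\[
\|\bm\theta\|_*=\mu(|\bm\theta^\top\bm c|)+\kappa\|\bm\theta\|_1 .
\]
Hence the required $\psi$ exists if $\delta\,T_a(\bm\theta^\top\bm c)(v,v')\le1$ for all $\bm\theta$ with $\|\bm\theta\|_*\le1$.

For such $\bm\theta$, the function $g=\bm\theta^\top\bm c$ has $\|g\|_1\le1$ and $\|g\|_\infty\le1/\kappa$. So $\mu(|g|^{1+\rho^2})\le\kappa^{-\rho^2}=e$, and therefore $\|T_\rho g\|_2\le e$. Let $g_1,g_2,\dots$ be an orthonormal basis of the span of $T_\rho c_1,\dots,T_\rho c_r$, and put $\Phi=\sum_j(T_\sigma g_j)^2$. Since $T_a=T_\sigma T_\rho$, the Cauchy--Schwarz inequality gives $|T_ag|\le e\sqrt\Phi$ at every point. By Markov's inequality, $\psi$ fails to exist with probability at most $e^2\delta^2\mu(\Phi)$.

Now $\mu(\Phi)=\sum_I\sigma^{2|I|}W_I$, where $W_I=\sum_j\hat g_j(I)^2$. Bessel's inequality gives $W_I\le1$, and Parseval's identity gives $\sum_IW_I\le r$. Let $k=\lceil\log r/\log(2q)\rceil$. Since $2q\sigma^2\ge2$ and $r\le(2q)^k$,
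\[
\mu(\Phi)\le\sum_{j<k}(2q\sigma^2)^j+r\sigma^{2k}\le2(2q\sigma^2)^k .
\]
For fixed $C$, we have $2q=R^{2\zeta+2\alpha+o(1)}$ and $2q\sigma^2=R^{2\zeta+o(1)}$. The failure probability is thus at most $R$ raised to the power
\[
-2C+(A+5+\gamma C)\frac{\zeta}{\zeta+\alpha}+2\zeta+o(1).
\]
By \eqref{al}, the coefficient of $C$ is negative. A sufficiently large $C$ makes this power less than $-3$, which proves (A4). \qed

\section{Proof of Proposition \ref{p3}}\label{appC}
This construction combines the point-and-line structure of low-degree polynomials \cite{RS} with the orthogonality computation behind the pattern matrix method \cite{She}. The map $\bm x^-$ is attached to a single point of a plane, which makes hiding easy. The map $\bm x^+$ produces the same mean vector by averaging along a line, which makes a wrong guess nearly harmless.

\subsection{Keys and Points}
Fix an integer $Q$ so large that, with $\Delta=100Q$,
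\begin{equation}\label{Q}
\log_2Q\ge75\gamma+1,\qquad\Delta\zeta\ge5A+29 .
\end{equation}
Set $C=15\Delta\zeta$. Let $\mathbb F$ be the field with $p=2^s$ elements, where $48\Delta K\le p<96\Delta K$. Then $p=\Theta(R^\zeta)$ and $\eps=\Theta(p^{-15\Delta})$. The keys are the polynomials in two variables over $\mathbb F$ of total degree less than $2\Delta$.

Fix directions $\xi_j=(1,\theta_j)$ for $j\in[\Delta]$, with distinct $\theta_j\in\mathbb F$. For a univariate polynomial $\pi$ of degree less than $2\Delta$, let $\mathrm{top}(\pi)\in\{\pm1\}^{\Delta s}$ list the bits of its coefficients of degrees $\Delta,\dots,2\Delta-1$. For $\omega\in\mathbb F^2$, let $v_{\omega,j}$ be the polynomial $t\mapsto v(\omega+t\xi_j)$. With $P=\Delta^2s$, put
\[
\bm\varphi(v,\omega)=\big(\mathrm{top}(v_{\omega,1}),\dots,\mathrm{top}(v_{\omega,\Delta})\big)\in\{\pm1\}^P .
\]

\begin{lem}\label{unif}
For fixed $\omega$ and $j$ and a uniform key $v$, the pair $(v(\omega),\bm\varphi(v,\omega))$ is uniform on $\mathbb F\times\{\pm1\}^P$. The polynomial $v_{\omega,j}$ is uniform among those of degree less than $2\Delta$.
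\end{lem}
\begin{proof}
Translation by $\omega$ permutes the keys. So the homogeneous parts $U_i$ of $v(\omega+\cdot)$ are independent and uniform. The coefficient of $t^i$ in $v_{\omega,j}$ is $U_i(1,\theta_j)$, and $U_i(1,\cdot)$ is a uniform polynomial of degree at most $i$. Its value at one point is uniform. For $i\ge\Delta$, its values at $\theta_1,\dots,\theta_\Delta$ are also independent.
\end{proof}

Split $[P]$ into $J=100\Delta s$ blocks of size $Q$. A point of $\Omega$ is a tuple
\[
z=(\omega,a,\bm i,\bm\sigma;\ \omega',j,\pi).
\]
Here $\omega,\omega'\in\mathbb F^2$, $a\in\mathbb F$, the vector $\bm i=(i_1,\dots,i_J)$ has one index from each block, $\bm\sigma\in\{\pm1\}^J$, $j\in[\Delta]$, and $\pi$ has degree less than $2\Delta$. Let $\mu$ be uniform.

Let $\mathcal E$ be the event that $a=v(\omega)$ and $\pi=v'_{\omega',j}$. Let $\nu_{v,v'}$ be $\mu$ conditioned on $\mathcal E$ and on $\sigma_l=\varphi_{i_l}(v,\omega)$ for all $l$. Its density is
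\begin{equation}\label{dens}
\frac{d\nu_{v,v'}}{d\mu}=p^{1+2\Delta}\,\bm1_{\mathcal E}\sum_{I\subseteq[J]}\ \prod_{l\in I}\sigma_l\varphi_{i_l}(v,\omega).
\end{equation}
Lemma \ref{unif} gives $\E\nu_{v,v'}=\mu$.

\subsection{Features, Means and Size}
We first work in $\mathbb R^{\mathbb F^2\times\mathbb F}\otimes\mathbb R^{1+P}$, and write $\bm e$ with a subscript for a standard basis vector. Let $\iota_j:\mathbb R^{\Delta s}\to\mathbb R^P$ place a vector in the positions that $\mathrm{top}(v_{\omega,j})$ occupies in $\bm\varphi$. Define
\begin{align*}
\tilde{\bm x}^-(z)&=\bm e_{\omega,a}\otimes\Big(-1,\ \frac2J\sum_{l=1}^J\sigma_l\bm e_{i_l}\Big),\\
\tilde{\bm x}^+(z)&=\frac1p\sum_{t\in\mathbb F}\bm e_{\omega'+t\xi_j,\,\pi(t)}\otimes\Big(-1,\ \frac2{\Delta s}\,\iota_j\,\mathrm{top}\big(\pi(t+\cdot)\big)\Big),\\
\tilde{\bm y}_v&=\frac1{p^2}\sum_\omega\bm e_{\omega,v(\omega)}\otimes\Big(-1,\ \frac2P\bm\varphi(v,\omega)\Big),\\
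\tilde{\bm u}_v&=\sum_\omega\bm e_{\omega,v(\omega)}\otimes\big(1,\ \bm\varphi(v,\omega)\big).
\end{align*}
Under $\nu_{v,v'}$, the variables $\omega,\bm i,\omega',j$ remain independent and uniform. Hence the means of $\tilde{\bm x}^-$ and $\tilde{\bm x}^+$ are $\tilde{\bm y}_v$ and $\tilde{\bm y}_{v'}$. Also, $\|\tilde{\bm x}^\pm\|_1=3$ and $\tilde{\bm u}_v^\top\tilde{\bm y}_v=1$. By Lemma \ref{unif},
\[
\bar{\bm y}:=\E\tilde{\bm y}_v=-p^{-3}\sum_{\omega,a}\bm e_{\omega,a}\otimes(1,\bm0).
\]
This vector has $\|\bar{\bm y}\|_1=1$, and $\tilde{\bm u}_v^\top\bar{\bm y}=-1/p$ for every $v$.

Pad the dimension to a power of two $q\le2p^3(1+P)$, and let $\bm W$ be a $\pm1$ Hadamard matrix of order $q$. Set
\[
\bm x^\pm=\tfrac14\bm W(\tilde{\bm x}^\pm-\bar{\bm y}),\qquad
\bm y_v=\tfrac14\bm W(\tilde{\bm y}_v-\bar{\bm y}),\qquad
\bm u_v=\frac{4\bm W\tilde{\bm u}_v}{q(1+1/p)} .
\]
Then $\bm x^\pm\in[-1,1]^q$, and (A1) holds. Moreover, $\sqrt q\|\bm u_v\|_2\le4p\sqrt{1+P}=R^{\zeta+o(1)}$ and $Kq=R^{4\zeta+o(1)}$. Since $\zeta<2/5$, condition (A2) follows.

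\subsection{Harmful Points}
The difference in (A3) equals $(\tilde{\bm u}_{v'}^\top\tilde{\bm x}^+-\tilde{\bm u}_v^\top\tilde{\bm x}^-)/(1+1/p)$. On the support of $\nu_{v,v'}$ both inner products equal $1$, so no point there is harmful.

Now fix any $z$. If $\pi=v'_{\omega',j}$, then $\tilde{\bm u}_{v'}^\top\tilde{\bm x}^+=1$. Otherwise the two polynomials agree at fewer than $2\Delta$ values of $t$. Only those values contribute to the inner product, and each contributes at least $-3/p$. In either case,
\[
\tilde{\bm u}_{v'}^\top\tilde{\bm x}^+\ge-6\Delta/p\ge-1/(8K).
\]
So $z$ can be harmful only if $\tilde{\bm u}_v^\top\tilde{\bm x}^->0$, which requires $\sum_l\sigma_l\varphi_{i_l}(v,\omega)>J/2$. By Lemma \ref{unif} and Hoeffding's inequality, this has probability at most $e^{-J/8}\le p^{-18\Delta}$. That is at most $\eps/R^4$ for large $R$, because $3\Delta\zeta>4$. This proves (A3).

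\subsection{Hiding}
Put $k=\Delta s=J/100$. Let $\psi$ be $\delta$ times the part of \eqref{dens} with $|I|\le k$. The number of such sets is at most $(100e)^k\le p^{9\Delta}$. Thus $|\psi|\le\delta p^{12\Delta}\le1$ for large $R$.

Let $g$ be a coordinate of $\bm c$. For fixed $(\omega,a,\omega',j,\pi)$ and $\bm i$, let $\hat g_{\bm i}(I)$ be the Fourier coefficients of $g$ as a function of $\bm\sigma$. For $\bm\varphi\in\{\pm1\}^P$, define
\[
\Psi(\omega,a,\omega',j,\pi;\bm\varphi)=\sum_{|I|>k}\E_{\bm i}\Big[\hat g_{\bm i}(I)\prod_{l\in I}\varphi_{i_l}\Big].
\]
By \eqref{dens},
\begin{equation}\label{err}
\delta\,\nu_{v,v'}(g)-\mu(\psi g)=\delta\,\E_{\omega,\omega',j}\,\Psi\big(\omega,v(\omega),\omega',j,v'_{\omega',j};\bm\varphi(v,\omega)\big).
\end{equation}
Distinct pairs $(I,\bm i_I)$ give distinct monomials in $\bm\varphi$, because the blocks are disjoint. The coefficient of such a monomial in $\Psi$ is $Q^{-|I|}\E[\hat g_{\bm i}(I)\mid\bm i_I]$. For uniform $\bm\varphi$, Parseval's identity and Jensen's inequality therefore give
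\[
\E_{\bm\varphi}\Psi^2\le\sum_{|I|>k}Q^{-|I|}\,\E_{\bm i}\,\hat g_{\bm i}(I)^2\le Q^{-k}.
\]
By Lemma \ref{unif}, $\bm\varphi(v,\omega)$ is uniform given $v(\omega)$ and $v'$. By Jensen's inequality again, the mean square of \eqref{err} over the keys is at most $Q^{-k}$.

Markov's inequality and a union bound over the $r$ coordinates now bound the failure probability in (A4) by
\[
\frac{rQ^{-k}}{\kappa^2}=36r^5p^{-\Delta\log_2Q}=O\big(R^{\,5(A+5)+75\gamma\Delta\zeta-\Delta\zeta\log_2Q}\big).
\]
By \eqref{Q}, this is $O(R^{-4})$, which proves (A4). \qed

\section{Proof of Theorem \ref{th2}}\label{appD}
Write $h(\bm\beta)=\lambda\|\bm w\odot\bm\beta\|_1$ and $\mathcal B=\{\bm\beta:\|\bm\beta\|_1\le R\}$. Put
\[
\tau=(R^2\log2d)^{-1/3}\le1,\qquad\omega=\big(\tau\eps/(600R)\big)^2 .
\]
In each round the central machine broadcasts a point of $\mathcal B$. For every row, a local machine rounds the loss, gradient and Hessian at that point to multiples of $\omega$, and it then sends the exact sums. This takes $O(d^2\log(nR/\omega))$ bits. The totals give $f$, $\nabla f$ and $\nabla^2f$ with entrywise error at most $\omega$, and they do not depend on the partition. The central machine uses only these totals and breaks ties by a fixed rule. The algorithm is therefore partition-insensitive.

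\subsection{A Local Step}
\begin{lem}\label{loc}
Let $\bm y\in\mathcal B$ and $\mathcal N=\{\bm\beta\in\mathcal B:\|\bm\beta-\bm y\|_1\le1\}$. In $O(\log(1/\omega))$ rounds, the central machine can find $\bm\beta^+\in\mathcal N$ and a continuous convex function $P$ such that $P\le F$ on $\mathcal B$ and
\[
F(\bm\beta^+)\le\min_{\mathcal N}P+\tau\eps/4 .
\]
\end{lem}
\begin{proof}
Let $\bm H=\nabla^2f(\bm y)$. Since $|\ell'''|\le\ell''$, we have $e^{-1}\bm H\preceq\nabla^2f\preceq e\bm H$ on $\mathcal N$. Start from a minimizer $\bm\beta_0$ of $h$ on $\mathcal N$. Its gap $F(\bm\beta_0)-\min_{\mathcal N}F$ is at most $2$, because $f$ is $1$-Lipschitz for $\|\cdot\|_1$. The model
\[
F_i(\bm\beta)=f(\bm\beta_i)+\nabla f(\bm\beta_i)^\top(\bm\beta-\bm\beta_i)+\tfrac e2(\bm\beta-\bm\beta_i)^\top\bm H(\bm\beta-\bm\beta_i)+h(\bm\beta)
\]
bounds $F$ from above on $\mathcal N$. Apart from its constant term, it is known there to within $8\omega$. So the central machine can choose $\bm\beta_{i+1}\in\mathcal N$ with $F_i(\bm\beta_{i+1})\le\min_{\mathcal N}F_i+16\omega$.

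Let $\bar{\bm\beta}$ minimize $F$ on $\mathcal N$. Convexity of $h$ and the lower bound on the Hessian give
\[
F_i\big(\bm\beta_i+e^{-2}(\bar{\bm\beta}-\bm\beta_i)\big)\le F(\bm\beta_i)+e^{-2}\big[F(\bar{\bm\beta})-F(\bm\beta_i)\big].
\]
Each new gap is thus at most $1-e^{-2}$ times the old gap, plus $16\omega$. After $O(\log(1/\omega))$ steps we reach a point $\bm\beta^+$ with gap at most $120\omega$.

Let $P_0(\bm\beta)=f(\bm\beta^+)+\nabla f(\bm\beta^+)^\top(\bm\beta-\bm\beta^+)+h(\bm\beta)$, so that $P_0\le F$. For $\bm\beta\in\mathcal N$ and $t=\sqrt\omega$, the bound $\ell''\le1/4$ gives
\[
-120\omega\le F\big(\bm\beta^++t(\bm\beta-\bm\beta^+)\big)-F(\bm\beta^+)\le t\big[P_0(\bm\beta)-F(\bm\beta^+)\big]+t^2/2 .
\]
Hence $P_0\ge F(\bm\beta^+)-121\sqrt\omega$ on $\mathcal N$. The rounded version of $P_0$ has error at most $3R\omega$ on $\mathcal B$. Let $P$ be that version minus $3R\omega$. The lemma follows, since $121\sqrt\omega+6R\omega\le\tau\eps/4$.
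\end{proof}

\subsection{The Outer Iteration}
We use exponential weights on the $2d$ vertices of $\mathcal B$ \cite[Theorem 2.2]{CL}. For a horizon $J$, this online learner chooses $\bm z_j\in\mathcal B$ before it receives $\bm g_j\in[-1,1]^d$. It guarantees
\begin{equation}\label{reg}
\sum_{j=1}^J\bm g_j^\top(\bm z_j-\bm\beta^*)\le R\sqrt{2J\log2d}\qquad\text{for all }\bm\beta^*\in\mathcal B .
\end{equation}
Take $J=\lfloor2/\tau\rfloor+1$. The right side of \eqref{reg} is then smaller than $J/\tau$.

\begin{algorithm}
\caption{Accelerated partition-insensitive algorithm for PLR}\label{alg}
\begin{algorithmic}
\STATE Set $\bm\beta=\bm0$, $U=\log2$ and $\Delta=1$.
\WHILE{$\Delta>\eps$}
\STATE Restart the learner.
\WHILE{the learner has received fewer than $J$ vectors}
\STATE Let $\bm z$ be its current point. Apply Lemma \ref{loc} at $\bm y=(1-\tau)\bm\beta+\tau\bm z$.
\IF{$\min_{\mathcal N}P\le U-\tau\Delta/2$}
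\STATE \emph{Descent:} set $\bm\beta\leftarrow\bm\beta^+$ and $U\leftarrow U-\tau\Delta/4$.
\ELSE
\STATE \emph{Cut:} give the learner a vector $\bm g\in[-1,1]^d$ such that $\bm g^\top(\bm y-\bm\theta)\ge1$ for all $\bm\theta\in\mathcal B$ with $P(\bm\theta)\le U-\tau\Delta/2$.
\ENDIF
\ENDWHILE
\STATE Set $\Delta\leftarrow\Delta/2$.
\ENDWHILE
\STATE \textbf{return} $\bm\beta$.
\end{algorithmic}
\end{algorithm}

In a cut of Algorithm \ref{alg}, the set of relevant $\bm\theta$ is compact, convex and disjoint from the unit $\ell_1$ ball around $\bm y$. So $\bm g$ exists by separation. Lemma \ref{loc} shows that $F(\bm\beta)\le U$ at all times.

Call one pass of the outer loop a \emph{phase}. We claim that $U-\min F\le\Delta$ at the start of each phase and at termination. This holds initially. Suppose that it holds at the start of a phase, which then has at most $4/\tau$ descents. If $U-\min F>\Delta/2$ at a cut, the point $\bm\theta=(1-\tau)\bm\beta+\tau\bm\beta^*$ satisfies
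\[
P(\bm\theta)\le F(\bm\theta)\le(1-\tau)U+\tau\min F<U-\tau\Delta/2 .
\]
Since $\bm y-\bm\theta=\tau(\bm z-\bm\beta^*)$, this gives $\bm g^\top(\bm z-\bm\beta^*)\ge1/\tau$. By \eqref{reg}, that cannot happen at all $J$ cuts. As $U$ never increases, $U-\min F\le\Delta/2$ at the end of the phase. This proves the claim.

The output is therefore $\eps$-accurate. There are $O(\log(1/\eps))$ phases, each has $O(1/\tau)$ local steps, and each local step takes $O(\log(dR/\eps))$ rounds. \qed

\section{Proof of Theorem \ref{th3}}\label{appE}
Let $f_g$ be the average loss of the $n_g$ rows on a nonempty machine $g$. Let $\hat f_g$ be the average over $s$ of these rows, sampled with replacement. The loss of a row, minus $\log2$, is a $1$-Lipschitz function of $\bm\beta^\top\bm x$ that vanishes at zero. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} give
\[
\E\sup_{\|\bm\beta\|_1\le R}|\hat f_g(\bm\beta)-f_g(\bm\beta)|\le\frac{4R}{s}\,\E\Big\|\sum_{i=1}^s\sigma_i\bm x_i\Big\|_\infty\le4R\sqrt{\frac{2\log2d}{s}},
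\]
where the $\sigma_i$ are independent random signs. So some sample of size $s=O(R^2\eps^{-2}\log2d)$ has uniform error at most $\eps/4$.

The machine takes the first such sample in a fixed order. It rounds every feature and every ratio $S/m$ toward zero to a multiple of $\eps/(8R)$, which adds at most $\eps/4$ to the error. It sends the rounded sample and $n_g$. With the weights $n_g/n$, the central machine obtains $F$ to within $\eps/2$ on the ball $\|\bm\beta\|_1\le R$. A minimizer of this approximation over the ball is $\eps$-accurate. \qed

\end{document}
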